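\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox,hyperref}
\tcbset{boxsep=0mm,boxrule=0pt,colframe=white,arc=0mm,left=1mm,right=1mm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{A Sharp Smoothness Threshold for Polyak's Heavy-Ball\\ with Bounded Steps and Momenta in $[0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-ball with increasing momentum is accelerated on convex quadratics, and Orvieto proved this with a Lyapunov function derived from the St\"ormer--Verlet integrator. We determine how much regularity of the Hessian such a rate needs. We consider convex $L$-smooth objectives whose Hessian has a concave modulus of continuity $\omega$, a bounded initial distance, and all predetermined deterministic schedules with momenta in $[0,1]$ and step-sizes in $[0,4/L]$. In the worst case over all dimensions, an error $O(1/N^2)$ after $N$ steps is attainable if and only if $\omega$ is Lipschitz. For $\nu$-H\"older Hessians with $0<\nu<1$, every such schedule has worst-case error $\Omega(N^{-1-\nu}/\log N)$, even at its best iterate. The logarithm disappears if the ratio of the largest to the smallest step is bounded, and Orvieto's method attains $O(N^{-1-\nu})$ with a step tuned to the horizon. The hard objectives are convex Newton's cradles in which the discretization error adds energy at every collision.
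\end{abstract}

\section{Introduction}

We study the minimization of a convex function $f\in C^2(\R^d,\R)$ with $L$-Lipschitz gradient, a minimizer $q^*$ and minimum value $f^*$.

\subsection{Momentum on quadratics and beyond}

Started at distance $R$ from $q^*$, Nesterov's method~\cite{nesterov} has error $O(LR^2/N^2)$ after $N$ steps, and this order is optimal already on high-dimensional quadratics. It combines momentum with a shift of the point where the gradient is evaluated. Polyak's Heavy-ball~\cite{polyak} has no such shift:
\begin{equation*}\tag{\texttt{HB}}
q_{k+1}=q_k+\beta_k(q_k-q_{k-1})-\eta_k\nabla f(q_k),\qquad k=1,\dots,N,\qquad q_1=q_0 .
\end{equation*}
On quadratics the shift is not needed~\cite{fb}. Orvieto~\cite{orvieto} explained this through the modified energy that the St\"ormer--Verlet method conserves on a harmonic oscillator. From it he built a Lyapunov function for the schedule
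\begin{equation*}\tag{\texttt{HB}$r$}
\beta_k=\frac{k-1}{k+r-1},\qquad \eta_k=h^2\,\frac{k+\frac{r-2}{2}}{k+r-1},\qquad r\ge2,
\end{equation*}
which gives the rate $O(1/k^2)$ on convex quadratics whenever $h^2<4/L$. He proposed this as a route to the non-quadratic case.

\subsection{Measuring the distance from a quadratic}

For a general $f$, the modified energy changes at each step by an amount that depends on how much the Hessian varies along that step. This suggests a quantitative version of the problem.
\begin{center}
\textit{How fast may the Hessian vary before Heavy-ball loses acceleration?\\
Can a different schedule tolerate more variation than \texttt{HB}$r$?}
\end{center}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Concavity gives
\begin{equation}\label{eq:concave}
\min\{1,s\}\,\omega(t)\le\omega(st)\le\max\{1,s\}\,\omega(t)\qquad(s,t>0).
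\end{equation}
We call $\omega$ \emph{Lipschitz} if $\omega(t)/t$ is bounded. Otherwise $\omega(t)/t\to\infty$ as $t\to0$. The class $\F(L,\omega,R)$ consists of the pairs $(f,q_0)$, in any finite dimension, such that $\|q_0-q^*\|\le R$ for some minimizer $q^*$ and
\[
0\preceq\nabla^2f(q)\preceq LI,\qquad \|\nabla^2f(q)-\nabla^2f(q')\|\le\omega(\|q-q'\|)\qquad\text{for all }q,q'.
\]

A schedule is \emph{admissible} if $0\le\beta_k\le1$ and $0\le\eta_k\le4/L$ for all $k$. It is deterministic and may depend on $N,L,\omega,R$, but not on $f$. Its \emph{step ratio} is $K=\max_k\eta_k/\min_k\eta_k$, with $K=\infty$ if some step vanishes. Restarts, warm-up and step decay at prescribed times are all allowed. Every \texttt{HB}$r$ with $0<h^2\le4/L$ is admissible, with $K\le2$.

\subsection{Contributions}

Our main results are lower bounds for all admissible schedules. The argument has three parts.
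\begin{enumerate}
\item In Section~\ref{sec:collisions} we show that a St\"ormer--Verlet particle can leave a smooth convex wall faster than it arrived. The gains can be accumulated even when the step-sizes are irregular.
\item In Sections~\ref{sec:results} and~\ref{sec:proof} we chain these collisions into one convex function. We prove that if $\omega$ is not Lipschitz, admissible schedules cannot guarantee $O(1/N^2)$ on $\F(L,\omega,R)$. For $\omega(t)=Ht^\nu$ we obtain a lower bound of order $HR^{2+\nu}/N^{1+\nu}$ for large $N$, up to a logarithm that is absent when $K$ is bounded.
\item In Section~\ref{sec:upper} we check that these bounds are tight. A short adaptation of the Lyapunov function of~\cite{orvieto} shows that \texttt{HB}$r$, with $r=5$ and a tuned step, has error $O(LR^2/N^2+R^2\omega(R/N)/N)$.
\end{enumerate}

\paragraph{Recent related works.}
Goujaud, Taylor and Dieuleveut~\cite{gtd} ruled out acceleration with constant parameters on strongly convex functions. They extend this to Lipschitz Hessians by a dilation, which also enlarges the initial distance. Orvieto~\cite{orvieto26} showed that the picture changes when the initial error is bounded. On strongly convex functions with condition number $\kappa$, tuned constant parameters then halve the error in $O(\kappa^{3/4})$ steps if the Hessian is Lipschitz. Under factorial bounds on the derivatives he obtains $O(\sqrt\kappa\log\kappa)$ steps, with a matching lower bound for constant parameters.

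The closest lower bound for time-varying parameters is due to Ma and Zhang~\cite{mz}. They prove a last-iterate error $\Omega(N^{-(1+\sqrt5)/2}/\log N)$ on smooth convex functions, for momenta in $[0,1)$ and arbitrary nonnegative steps. They allow long steps, which we do not. Their objectives are Huber chains with discontinuous Hessians, so the bound does not address the classes $\F(L,\omega,R)$. We borrow from them, and from Jung et al.~\cite{jung}, the architecture of a chain of one-sided links with offsets and a final penalty. The new ingredient is the link itself. Its curvature must be small and slowly varying, so each transfer takes many iterations and the gain has to come from the integration error.

\section{From an invariant of the oscillator to collisions that gain energy}\label{sec:collisions}

We begin with a heuristic, which the rest of the paper makes rigorous. With step-size $h^2$, a collision with a wall of curvature $\lambda$ lasts $n\approx1/(h\sqrt\lambda)$ iterations. The wall is sampled at different points on the way in and on the way out. Weakening the force at the former increases the outgoing speed by a relative amount of order $1/n$. The speed can therefore double every $n^2\approx1/(h^2\lambda)$ iterations. At speed $v$, the modulus allows this for $\lambda\approx\omega(v)$. Since Heavy-ball can be made to travel at speed $R/N$, stability should require $h^2N\omega(R/N)\lesssim1$.

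To cover all schedules we work on an irregular grid. Fix \emph{nodes} $\tau_k$, $k\in\mathbb Z$, with $\tau_{k+1}-\tau_k\in[3/4,1]$, and \emph{masses} $a_k\ge0$, finitely many of them nonzero. Put $m=\sum_ka_k\delta_{\tau_k}$ and $\bar a=\max_ka_k$. The equation
\[
X''=-F(X)\,m
\]
means that $X$ is continuous and affine between nodes, and that its slope jumps by $-a_kF(X(\tau_k))$ at $\tau_k$. For unit gaps and $a_k=h^2$ this is the St\"ormer--Verlet method~\cite{hlw}. Throughout this section, $\lambda>0$ satisfies
\[
\lambda\bar a\le\varepsilon:=10^{-8}.
\]
We make no attempt to optimize absolute constants.

\begin{definition}
A \emph{wall} of stiffness $\lambda$ is a function $F\in C^\infty(\R)$ with $F=0$ on $(-\infty,0]$, $0\le F'\le2\lambda$ and $|F''|\le C_w\lambda$. Here $C_w$ is an absolute constant, fixed in the proof of Lemma~\ref{lem:gain}. A \emph{collision} in $[t_-,t_+]$ is a wall $F$ together with a solution of $X''=-F(X)m$ that is negative outside $(t_-,t_+)$, has slope $\alpha\in[1/2,1]$ before $t_-$, and has slope $-\rho\alpha$ after $t_+$, where $0<\rho\le2$. We call $\rho$ its \emph{restitution}.
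\end{definition}

Note that $X$ is concave, since $F\ge0$.

\subsection{Linear walls}

Irregular masses can change the speed by much more than $1/n$. We control this effect with a quadratic invariant of the linear equation $x''=-\lambda x\,m$, namely the Wronskian. The following computation is classical in Sturm's oscillation theory; see~\cite{boruvka}.

Let $u,w$ be solutions with $uw'-u'w=1$, and write $p=(u,w)=\|p\|(\cos\phi,\sin\phi)$. Then $\phi$ is $C^1$ and $\phi'=\|p\|^{-2}$. The solution $x_t$ with $x_t(t)=0$ and $x_t'(t)=1$ is
\begin{equation}\label{eq:polar}
x_t(\tau)=u(t)w(\tau)-w(t)u(\tau)=\|p(t)\|\,\|p(\tau)\|\sin(\phi(\tau)-\phi(t)).
\end{equation}
Its next zero $\sigma(t)$, when it exists, solves $\phi(\sigma(t))=\phi(t)+\pi$. Its exit speed $\rho(t):=-x_t'(\sigma(t))$ is continuous in $t$, and
\begin{equation}\label{eq:area}
\rho(t)=\frac{\|p(t)\|}{\|p(\sigma(t))\|},\qquad \sigma'(t)=\rho(t)^{-2}.
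\end{equation}

We need two more facts. On $[t,\sigma(t)]$ the function $x_t$ is concave, it is at most $\tau-t$, and its slope falls by more than $1$. Hence
\begin{equation}\label{eq:lyap}
\lambda\int_{(t,\sigma(t))}(\tau-t)\,dm(\tau)\ge1,\qquad\text{and so}\qquad \sigma(t)-t\ge(3\lambda\bar a)^{-1/2}\ge2500 .
\end{equation}
For the second inequality, recall that an interval of length $n$ contains at most $4n/3+1$ nodes.

Next, suppose that $x_t>0$ on $(t,t')$. The quotient $x_t'/x_t$ is nonincreasing between nodes and drops by $\lambda a_k$ at $\tau_k$. By concavity it lies between $-1/(t'-\tau)$ and $1/(\tau-t)$. Therefore
\begin{equation}\label{eq:riccati}
\lambda m([s,s'])\le\frac1{s-t}+\frac1{t'-s'}\qquad(t<s\le s'<t').
\end{equation}
Taking $s=t+1$ and $s'=t'-1$ leaves out at most four nodes, so $\lambda m([t,t'])\le2+4\varepsilon\le3$. This last bound is trivial if $t'-t<2$.

Now fix a compact interval $W$, and let $D$ be the interval of those $t\in W$ with $\sigma(t)\in W$. Put $t_0=\min W$ and $t_{j+1}=\sigma(t_j)$, and let $t_P$ be the last of these points in $W$. For $0\le j<P$ write $I_j=[t_j,t_{j+1}]$ and $n_j=t_{j+1}-t_j$.

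\begin{lemma}\label{lem:mass}
Suppose $\rho\le\sqrt2$ on $D$. Then $n_{j+1}\ge n_j/2$ for $0\le j\le P-2$, and
\begin{align}
\lambda m([t_j-1,t_{j+1}+1])&\le19\Big(\frac1{n_{j-1}}+\frac1{n_j}\Big)\qquad(1\le j\le P-2),\label{eq:mass1}\\
\lambda m(W)&\le9+38\sum_{j=0}^{P-1}\frac1{n_j}.\label{eq:mass2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:area}, $\sigma'\ge1/2$ on $D$, which proves the first claim. It also shows that $\sigma$ maps the midpoint of $I_j$ to a point at least $t_{j+1}+n_j/4$, for $j\le P-2$. Applying \eqref{eq:riccati} with $t$ equal to this midpoint gives
\[
\lambda m([t_{j+1}-n_j/8,\ t_{j+1}+n_j/8])\le11/n_j .
\]
Applying it with $t=t_j$ gives
\[
\lambda m([t_j+n_{j-1}/8,\ t_{j+1}-n_j/8])\le8/n_{j-1}+8/n_j .
\]
Adding the first bound for $j-1$ and $j$ to the second yields \eqref{eq:mass1}. Each of $I_0$, $I_{P-1}$ and $[t_P,\max W]$ has mass at most $3/\lambda$, and \eqref{eq:mass2} follows.
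\end{proof}

\subsection{Smooth walls}

The force $\lambda\max\{x,0\}$ has a corner, which we first round off. Fix $\chi_0\in C^\infty(\R)$ with $0\le\chi_0(x)\le\max\{x,0\}$, $0\le\chi_0'\le2$, and $\chi_0(x)=x$ for $x\ge1$. For $\delta_0>0$ set $F_0(x)=\lambda\delta_0\chi_0(x/\delta_0)$.

\begin{lemma}\label{lem:round}
Let $t\in D$ and $\delta_0\le\min\{1,\rho(t)\}/4$. Let $\tau_k$ and $\tau_l$ be the first and last nodes in $(t,\sigma(t))$. There is a solution of $Y''=-F_0(Y)m$ that equals $x_t$ on $[\tau_k,\tau_l]$ and is affine on each side of this interval. Its incoming slope lies in $[1-\delta_0\lambda a_k,1]$ and its outgoing speed lies in $[\rho(t)-\delta_0\lambda a_l,\rho(t)]$. Moreover, $Y\le0$ at all nodes outside $(t,\sigma(t))$, $Y(t-1)\le-1/2$, and $Y(\sigma(t)+1)<0$.
\end{lemma}

\begin{proof}
Since $x_t(\tau_k)\le1$, the slope after $\tau_k$ is at least $1-\varepsilon$, so $x_t(\tau_{k+1})\ge1/2$. In the same way, $x_t(\tau_{l-1})\ge\rho(t)/2$. By concavity, $x_t\ge\delta_0$ at every node strictly between $\tau_k$ and $\tau_l$, and there $F_0(x_t)=\lambda x_t$.

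Extend $x_t|_{[\tau_k,\tau_l]}$ affinely to both sides, with the jumps that $F_0$ prescribes at $\tau_k$ and $\tau_l$. The bounds on the slopes follow from $0\le\lambda x-F_0(x)\le\lambda\delta_0$ for $x\ge0$. If $x_t(\tau_k)\ge\delta_0$, then $Y(\tau)=\tau-t$ on the left. Otherwise,
\[
Y(\tau_{k-1})\le\delta_0-\tfrac34(1-\varepsilon)<0,\qquad Y(t-1)\le\delta_0-(1-\varepsilon)\le-\tfrac12 .
\]
The right side is treated identically, with $\rho(t)$ in place of $1$. Thus $F_0(Y)=0$ at all remaining nodes, and $Y$ is a solution.
\end{proof}

We now put small dents in the wall where the incoming particle samples it. The entry time has to be chosen so that the outgoing particle misses the dents, and we find it by averaging.

\begin{lemma}\label{lem:gain}
There is an absolute constant $c_1\in(0,1/10)$ with the following property. Suppose $\rho\le\sqrt2$ on $D$, and let $1\le j\le P-3$ satisfy $n_j\le4n_{j-1}$ and $n_{j+1}\le4n_j$. Then there is a collision of stiffness $\lambda$ in $[t_j-1,t_{j+2}+1]$ whose restitution $\tilde\rho$ satisfies
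\[
\log\tilde\rho\ge-\frac12\log\frac{n_{j+1}}{n_j}+\frac{c_1}{n_j}.
\]
\end{lemma}

\begin{proof}
Write $n=n_j$ and $\Omega=[t_j-1,t_{j+2}+1]$. Lemma~\ref{lem:mass} gives $\lambda m(\Omega)\le152/n$. We use the absolute constants
\[
\theta=\frac1{2500},\quad B=2e^{157},\quad C_2=\frac{200B^6}{\theta},\quad \delta=\frac{\theta}{304C_2},\quad\delta_0=\frac{\delta\theta}{3648B^2},
\]
and we set $\ell=\theta n$. By \eqref{eq:lyap}, $\ell\ge1$.

\smallskip\noindent\emph{Step 1: bounds on the linear solutions.}
Choose $u,w$ so that $p(t_j)=(\sqrt n,0)$ and $p'(t_j+)=(0,1/\sqrt n)$. The quantity $\|p\|+n\|p'\|$ grows by a factor at most $1+b/n$ along an affine piece of length $b$, and at most $1+n\lambda a_k$ at a node. On $[t_j,t_{j+2}]$, which has length at most $5n$, it is therefore at most $B\sqrt n$. The Wronskian gives $\|p\|\|p'\|\ge1$, so on this interval
\begin{equation}\label{eq:apriori}
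\sqrt n/B\le\|p\|\le B\sqrt n,\qquad \phi'\ge\frac1{B^2n}.
\end{equation}
In particular, $\rho(t)\ge B^{-2}$ for $t\in I_j$. For such $t$, the slope of $x_t$ on $[t,t+2\ell]$ is at least $1-2\ell\lambda m(\Omega)\ge1/2$.

\smallskip\noindent\emph{Step 2: isolated samples.}
For $t\in I_j$, let $G(t)$ be the set of nodes $\tau_k\in(t,t+\ell]$ such that $x_t(\tau_k)\ge4\delta$ and $|x_t(\tau_l)-x_t(\tau_k)|\ge4\delta$ for every other node $\tau_l\in(t,\sigma(t))$. We claim that
\begin{equation}\label{eq:isolated}
\frac1n\int_{I_j}\lambda m(G(t))\,dt\ge\frac\theta{2n}.
\end{equation}

Fix $k$, and consider the $t\in I_j$ with $\tau_k\in(t,t+\ell]\setminus G(t)$. The condition $x_t(\tau_k)\ge4\delta$ fails on a set of measure at most $8\delta$. A node $\tau_l\le t+2\ell$ causes no failure, because its value differs from $x_t(\tau_k)$ by at least $3/8$.

If $\tau_l\in(t+2\ell,\sigma(t))$, then $\theta B^{-2}\le\phi(\tau_l)-\phi(\tau_k)\le\pi$. By \eqref{eq:apriori}, this implies $\|p(\tau_l)-p(\tau_k)\|\ge\theta\sqrt n/(2B^3)$. Let $\psi$ be the polar angle of $p(\tau_l)-p(\tau_k)$, which does not depend on $t$. By \eqref{eq:polar},
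\[
|x_t(\tau_l)-x_t(\tau_k)|\ge\frac{\theta n}{2B^4}\,|\sin(\psi-\phi(t))| .
\]
As $t$ runs over $I_j$, the angle $\phi(t)$ runs over an interval of length $\pi$. On such an interval, $|\sin|<y$ holds on a set of measure at most $\pi y$. So the node $\tau_l$ causes a failure on a set of $t$ of measure at most $8\pi B^6\delta/\theta$. There are at most $7n$ nodes in $[t_j,t_{j+2}]$. In total, the failures for $\tau_k$ have measure at most $C_2\delta n$.

On the other hand, Fubini's theorem and \eqref{eq:lyap} give
\[
\lambda\int_{I_j}m((t,t+\ell])\,dt\ge\lambda\int_{I_j}\min\{\ell,\tau-t_j\}\,dm(\tau)\ge\theta\lambda\int_{I_j}(\tau-t_j)\,dm(\tau)\ge\theta .
\]
The failures remove at most $\lambda m(\Omega)C_2\delta n\le\theta/2$ from this integral. This proves \eqref{eq:isolated}.

\smallskip\noindent\emph{Step 3: the dented wall.}
Fix $t\in I_j$, write $G=G(t)$, and take $Y$ from Lemma~\ref{lem:round}. Let $\chi$ be a fixed smooth function with $0\le\chi\le1$, $|\chi'|\le2$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $(-2,2)$. Define
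\[
F(x)=F_0(x)-\frac{\lambda\delta}2\sum_{\tau_k\in G}\chi\Big(\frac{x-x_t(\tau_k)}\delta\Big).
\]
The dents occupy disjoint open intervals in $\{x>2\delta\}$, where $F_0'=\lambda$. Hence both $F$ and $F_0$ are walls, with $C_w:=\|\chi_0''\|_\infty/\delta_0+\|\chi''\|_\infty/\delta$.

Let $X=Y$ after $t+\ell$. Continue $X$ backward to $t-1$ by solving
\[
X''=-\Big(F_0(X)-\frac{\lambda\delta}2\mathbf 1_G\Big)m,
\]
and affinely before $t-1$. For $\tau\in[t-1,t+\ell]$, the difference $E=X-Y$ satisfies
\[
E'(\tau-)=-\frac{\lambda\delta}2\,m(G\cap[\tau,\infty))+\int_{[\tau,t+\ell]}(F_0(X)-F_0(Y))\,dm .
\]
Put $\iota=\lambda\delta m(G)/2\le76\delta/n$, and let $Q$ be the maximum of $|E'(\tau-)|$ on this interval. Then $|E|\le2\ell Q$, so the integral is at most $4\lambda\ell Q\,m(\Omega)\le Q/4$ in absolute value. It follows that
\[
Q\le\tfrac43\iota,\qquad -\tfrac43\iota\le E'((t-1)-)\le-\tfrac23\iota,\qquad |E|\le\delta\ \text{ on }[t-1,\infty).
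\]

At a node of $G$, the value of $X$ therefore lies in the flat part of the corresponding dent. At any other node in $(t,\sigma(t))$, it is at least $3\delta$ away from the centre of every dent. At the remaining nodes, $X\le\delta$. Moreover, $X(t-1)<0$, and the incoming slope of $X$ lies in $[3/4,\,1-2\iota/3]$. Thus $X''=-F(X)m$, and $(F,X)$ is a collision in $\Omega$ with restitution $\tilde\rho\le4\sqrt2/3<2$. Its outgoing speed is at least $\rho(t)-152\delta_0/n$. Since $\rho(t)\ge B^{-2}$,
\begin{equation}\label{eq:gain_t}
\log\tilde\rho\ge\log\rho(t)+\frac{\delta}{3}\lambda m(G(t))-\frac{304B^2\delta_0}{n}.
\end{equation}

\smallskip\noindent\emph{Step 4: averaging.}
By \eqref{eq:area} and Jensen's inequality,
\[
\frac1n\int_{I_j}\log\rho(t)\,dt=-\frac1{2n}\int_{I_j}\log\sigma'(t)\,dt\ge-\frac12\log\frac{n_{j+1}}{n_j}.
\]
Together with \eqref{eq:isolated}, this shows that the right side of \eqref{eq:gain_t} has mean at least $-\frac12\log(n_{j+1}/n_j)+\delta\theta/(12n)$. Some $t$ achieves at least the mean, and we take $c_1=\delta\theta/12$.
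\end{proof}

\subsection{Accumulating the gains}

The logarithms in Lemma~\ref{lem:gain} telescope, while the terms $c_1/n_j$ add up. The only price for irregular masses is the logarithm of their peak-to-average ratio.

\begin{tcolorbox}
\begin{proposition}\label{prop:amplify}
There is an absolute constant $C_1\ge1$ with the following property. Let $\lambda\bar a\le\varepsilon$, and let $W$ be a compact interval of length $|W|$ with $m(W)>0$ and
\[
\lambda m(W)\ge C_1\log\Big(2+\frac{\bar a|W|}{m(W)}\Big).
\]
Then there are collisions of stiffness $\lambda$, in pairwise disjoint subintervals of $W+[-1,1]$, whose restitutions are all at least $1$ and have product at least $5/4$.
\end{proposition}
\end{tcolorbox}

\begin{proof}
Put $Z=\lambda m(W)$. We may assume $Z\ge400$, so $D$ is nonempty. Since $\rho$ is continuous on the interval $D$, there are three cases.

If $\rho(t)=\sqrt2$ for some $t\in D$, then Lemma~\ref{lem:round} gives a single collision with restitution in $[5/4,2]$.

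Suppose that $\rho>\sqrt2$ on $D$. Reversing time replaces the exit speeds by their reciprocals. For the reversed grid, Lemma~\ref{lem:mass} applies, and $n_{j+1}\ge2n_j$ by \eqref{eq:area}. Then \eqref{eq:lyap} and \eqref{eq:mass2} give $Z<10$, a contradiction.

We are left with $\rho<\sqrt2$ on $D$. By \eqref{eq:lyap} and \eqref{eq:mass2}, $\sum_{j=1}^{P-3}1/n_j\ge Z/40$. Cut this sum where it first reaches $Z/80$. The indices after the cut satisfy $\sum1/n_j\ge Z/100$ and $\sum n_j\le|W|$. Hence one of them, say $j_*$, has $n_{j_*}^2\le100|W|/Z$. Also $n_1^2\ge1/(3\lambda\bar a)$. Writing $\kappa_j=\log(n_{j+1}/n_j)$ and $G_j=-\kappa_j/2+c_1/n_j$, we get
\[
\sum_{j=1}^{j_*-1}G_j\ge\frac{c_1Z}{80}-\frac14\log\frac{300\,\bar a|W|}{m(W)}\ge4,
\]
provided that $C_1$ is large enough.

Lemma~\ref{lem:gain} applies to $j$ unless $\kappa_j>\log4$ or $\kappa_{j-1}>\log4$. If $\kappa_j>\log4$, then $G_j\le c_1-\log2$. Any other excluded index has $G_j\le c_1+\frac12\log2$, because $\kappa_j\ge-\log2$. Unless it equals $1$, it directly follows an index of the first kind, and the two have a negative sum. So the excluded indices contribute at most $1$, and the others contribute at least $3$.

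Among the latter, keep those with $G_j>0$ in the best residue class modulo $3$. Their intervals $[t_j-1,t_{j+2}+1]$ are disjoint, and the logarithms of their restitutions sum to at least $1$.
\end{proof}

\section{The rate of Heavy-ball under a Hessian modulus}

\subsection{Lower bounds and a matching guarantee}\label{sec:results}

\begin{tcolorbox}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L,R>0$, let $\omega$ be a modulus, and let $N\ge2$. For every admissible schedule of length $N$ there is $(f,q_0)\in\F(L,\omega,R)$, with $f\in C^\infty(\R^d)$ and $d\le N+2$, such that
\[
\min_{1\le k\le N+1}f(q_k)-f^*\ \ge\ c\,\frac{R^2\min\{L,\omega(R/N)\}}{N\log^2N}.
\]
If $\omega(t)=Ht^\nu$ with $0<\nu\le1$, and $HR^\nu\log^2N\le LN^\nu$, then also
\[
\min_{1\le k\le N+1}f(q_k)-f^*\ \ge\ \frac{c\,\nu^2}{\log\big(2+\min\{K,\,HR^\nu N^{1-\nu}/L\}\big)}\cdot\frac{HR^{2+\nu}}{N^{1+\nu}},
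\]
where $K$ is the step ratio of the schedule.
\end{theorem}

\begin{theorem}\label{thm:threshold}
Fix $L,R>0$ and a modulus $\omega$ that is not Lipschitz.
\begin{enumerate}
\item[(i)] There is a sequence $A_N\to\infty$ such that, for every admissible schedule of length $N$, some instance in $\F(L,\omega,R)$ has $\min_{k\le N+1}f(q_k)-f^*\ge A_N/N^2$.
\item[(ii)] Fix $r\ge2$ and $0<h^2\le4/L$. There is $c'>0$ such that, for every large $N$, the iterates of \texttt{HB}$r$ satisfy $f(q_{N+1})-f^*\ge e^{c'N}$ on some instance in $\F(L,\omega,R)$, which may depend on $N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
On every instance in $\F(L,\omega,R)$, \texttt{HB}$r$ with $r=5$ and $h^{-2}=10(L+N\omega(R/N))$ satisfies
\[
f(q_{N+1})-f^*\le80\Big(\frac{LR^2}{N^2}+\frac{R^2\omega(R/N)}{N}\Big).
\]
\end{theorem}
\end{tcolorbox}

Some remarks on these statements are in order.
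\begin{itemize}
\item If $\omega(t)\le Ht$, Theorem~\ref{thm:upper} gives $80(L+HR)R^2/N^2$. With Theorem~\ref{thm:threshold}(i), this shows that admissible schedules attain $O(1/N^2)$ on $\F(L,\omega,R)$ \emph{exactly when $\omega$ is Lipschitz}. Even $\omega(t)\sim t\log\log(1/t)$ is too rough. Nesterov's method needs no assumption on $\omega$.
\item For $\omega(t)=Ht^\nu$, the optimal exponent among admissible schedules is $1+\nu$. Among those with $K\le2$, the optimal error is $\Theta(N^{-1-\nu})$, and \texttt{HB}$r$ attains it. For $\nu=1$ and $K\le2$, the extra term $HR^3/N^2$ is necessary for large $N$.
\item The cap $4/L$ can be replaced by $\Lambda/L$ for any $\Lambda\ge4$, by applying the lower bounds with $4L/\Lambda$ in place of $L$. Some restriction on the schedule is needed. On all smooth convex functions, unbounded steps give the exponent $\log_2(1+\sqrt2)$ without any momentum~\cite{silver}. Random schedules with momenta that may exceed $1$ give the exponent $3/2$ in expectation~\cite{hz}.
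\end{itemize}

\subsection{Proof of the lower bounds}\label{sec:proof}

Fix an admissible schedule, and define its \emph{accumulated steps} by
\[
\gamma_0=0,\qquad\gamma_k=\beta_k\gamma_{k-1}+\eta_k\le4k/L .
\]
A coordinate that starts at rest under a constant force $g$ moves by $g\gamma_k$ at step $k$. If the force only lies in $[0,g]$, the displacement lies in $[0,g\gamma_k]$.

If all $\gamma_k$ are small, the method is slow on a quadratic. If one of them is large, there is a long stretch with little friction, and we can fill it with collisions. To make this precise, let $J\ge0$ be an integer and put
\begin{equation}\label{eq:S}
\lambda_i=c_0\min\{L,\omega(2^iR/N)\},\quad
\Gamma_i=\log\big(2+\min\{K,\lambda_iN/L\}\big),\quad
S=C_0\sum_{i=0}^J\frac{\Gamma_i}{\lambda_i}.
\end{equation}
Let $k_1$ be the first index with $\gamma_{k_1}\ge S$, and set $k_1=N+1$ if there is none.

\begin{lemma}\label{lem:cradle}
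For a small absolute constant $c_0$ and a large absolute constant $C_0$, there is $(f,q_0)\in\F(L,\omega,R)$, with $f\in C^\infty(\R^d)$ and $d\le N+2$, such that
\[
f(q_k)-f^*\ge\frac{R^2}{64NS}\quad(1\le k\le k_1),\qquad
f(q_k)-f^*\ge\frac{4^JLR^2}{128N^4}\quad(k_1<k\le N+1).
\]
\end{lemma}

\begin{proof}
We take $c_0\le3\varepsilon/16$ and $C_0\ge2$, so that $1/S\le\lambda_0$ and $\eta_k\le S/8$. The function $f$ will be a sum of nonnegative convex terms that vanish at the origin. Hence $q^*=0$ and $f^*=0$. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\Theta(x)=\int_0^x\zeta$.

\smallskip\noindent\emph{Step 1: a slow coordinate.}
One coordinate $y$ starts at $R/2$ and enters $f$ only through the term $y^2/(4NS)$. Since $\sum_{k<k_1}\gamma_k\le NS$, induction shows that $y\in[R/4,R/2]$ at the iterates $1,\dots,k_1$. This gives the first bound. If $k_1=N+1$ we are done, so assume $k_1\le N$.

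\smallskip\noindent\emph{Step 2: a stretch with little friction.}
Let $k_0\ge0$ be the smallest index with $\sum_{k_0<k\le k_1}\eta_k\le S/4$. Then $k_0<k_1$, so $\gamma_{k_0}<S$, and
\[
S\le\gamma_{k_1}\le\gamma_{k_0}\prod_{k_0<k\le k_1}\beta_k+S/4 .
\]
Thus the product is at least $3/4$, and $\gamma_{k_0}\ge3S/4$. In particular $k_0\ge1$, and minimality gives $\sum_{k_0<k\le k_1}\eta_k\ge S/8$.

We remove the friction by rescaling the momentum, as is also done in~\cite{hz,mz}. Put $b_{k_0}=1$ and $\tau_{k_0}=0$. For $k_0<k\le k_1$, put $b_k=\beta_kb_{k-1}\in[3/4,1]$ and $a_k=\eta_k/b_k$. Set $\tau_{k+1}=\tau_k+b_k$ for $k_0\le k\le k_1$, and extend the grid with nodes of zero mass. For the piecewise affine curve with $q(\tau_k)=q_k$, the steps $k_0<k\le k_1$ of \texttt{HB} say exactly that
\[
q''=-\nabla f(q)\,m .
\]
The total mass is at least $S/8$. Also $\bar a\le\frac43\max_k\eta_k$, so $\lambda_i\bar a\le\varepsilon$ for every $i$.

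\smallskip\noindent\emph{Step 3: choosing the collisions.}
Go through the nodes $\tau_{k_0+1},\dots,\tau_{k_1}$ from left to right. For each level $i=0,\dots,J$, do the following seven times: skip three nodes, then take the shortest block of consecutive nodes with mass at least $3C_1\Gamma_i/\lambda_i$. Each repetition uses mass at most $(3C_1\Gamma_i+4\varepsilon)/\lambda_i$. If $C_0$ is large, the process therefore ends with at least three nodes to spare.

Let $W$ be the convex hull of a block of level $i$. From $m(W)\ge|W|\min_k\eta_k$, $\lambda_im(W)\ge1$ and $|W|\le N$, we get
\[
\frac{\bar a|W|}{m(W)}\le\frac{16}3\min\{K,\lambda_iN/L\},\qquad\text{so}\qquad\log\Big(2+\frac{\bar a|W|}{m(W)}\Big)\le3\Gamma_i .
\]
Proposition~\ref{prop:amplify} thus applies to $W$ with stiffness $\lambda_i$. The intervals $W+[-1,1]$ are disjoint and lie in $(\tau_{k_0+1},\tau_{k_1})$.

List all the resulting collisions in chronological order as $(F_j,X_j)$, $0\le j<M$, with incoming slopes $\alpha_j$ and restitutions $\rho_j\in[1,2]$. Each of their intervals contains a node, so $M\le N$. Define
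\[
g=\frac R{2NS},\qquad v_0=g\gamma_{k_0}\ge\frac{3R}{8N},\qquad v_{j+1}=v_j\sqrt{\rho_j}.
\]
Since $(5/4)^{7/2}>2$, a collision of level $i$ has $v_j\ge2^iv_0$, and $v_M\ge2^{J+1}v_0$.

\smallskip\noindent\emph{Step 4: the cradle.}
The remaining coordinates are $z=(z_0,\dots,z_M)$, with basis vectors $\mathbf e_j$. We start from $z_0=-g\sum_{k\le k_0}\gamma_k\in[-R/2,0)$ and $z_1=\dots=z_M=0$. Then $\|q_0\|\le R$. Put
\[
w_j=\frac{\alpha_j}{v_j^2}(v_j\mathbf e_j-v_{j+1}\mathbf e_{j+1}),\qquad \xi_j(z)=\langle w_j,z\rangle-o_j,
\]
and define
\begin{equation}\label{eq:f}
f=\frac{y^2}{4NS}+\underbrace{gv_0\,\Theta\Big(\!-\frac{z_0}{v_0}\Big)}_{\text{launch}}
+\underbrace{\sum_{j=0}^{M-1}\frac1{\|w_j\|^2}\int_0^{\xi_j(z)}\!\!F_j}_{\text{links}}
+\underbrace{\frac{g'\Delta}4\,\Theta\Big(\frac{4(z_M-\bar z)}\Delta\Big)}_{\text{final wall}}.
\end{equation}
Here $\Delta=b_{k_1}v_M$ and $g'=L\Delta/(8N^2)$. We specify the offsets $o_j$ and $\bar z$ while describing a trajectory, and then verify that it is the trajectory of \texttt{HB}.

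Up to step $k_0$, the coordinate $z_0$ is pushed by the constant force $g$. It equals $-v_0$ at iterate $k_0$ and $0$ at iterate $k_0+1$. From then on the launch term is inactive, and $z'=v_0\mathbf e_0$ until the first collision.

Suppose that at the start of the interval of collision $j$ we have $z'=v_j\mathbf e_j$, $z_j\ge0$ and $z_{j+1}=0$. Choose $o_j$ so that $\xi_j(z)=X_j$ at that moment. Since $X_j<0$ there, $o_j>0$. During the collision, let
\[
z'=v_j\mathbf e_j+(X_j'-\alpha_j)\frac{w_j}{\|w_j\|^2}=(1-\vartheta)v_j\mathbf e_j+\vartheta v_{j+1}\mathbf e_{j+1},\qquad
\vartheta=\frac{\alpha_j-X_j'}{\alpha_j(1+\rho_j)}.
\]
Then $\xi_j(z)=X_j$ throughout, and $z''=-F_j(\xi_j(z))\,w_j\|w_j\|^{-2}m$. This is the equation of motion under link $j$. By concavity of $X_j$, the number $\vartheta$ increases from $0$ to $1$. So $z_j$ comes to rest, and $z_{j+1}$ leaves with speed $v_{j+1}$, which it keeps until the next collision. Finally, let $\bar z\ge0$ be the value of $z_M$ at iterate $k_1$. At iterate $k_1+1$ we then have $z_M=\bar z+\Delta$.

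Along this trajectory every coordinate of $z$ is nondecreasing. Before collision $j$ we have $z_{j+1}=0$, and after it $z_j$ is constant. Hence $\xi_j<0$ at all times outside the interval of collision $j$. The final wall is inactive up to iterate $k_1$. The trajectory is therefore the one generated by \texttt{HB} on \eqref{eq:f}, up to iterate $k_1+1$. Also $f(0)=0$, because $o_j>0$ and $\bar z\ge0$.

After that, as long as $z_M\ge\bar z$, the links stay inactive and $z_0,\dots,z_{M-1}$ stay at rest. The final wall exerts a force of size at most $g'$, so the displacement of $z_M$ at step $k$ is at least $-g'\gamma_k$. Since $g'\sum_k\gamma_k\le\Delta/2$, induction gives $z_M\ge\bar z+\Delta/2$ at all iterates $k>k_1$. We have $\Theta(2)\ge1$ and $\Delta\ge2^JR/(2N)$, so at these iterates
\[
f(q_k)\ge\frac{g'\Delta}4=\frac{L\Delta^2}{32N^2}\ge\frac{4^JLR^2}{128N^4}.
\]

\smallskip\noindent\emph{Step 5: regularity.}
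Each term of \eqref{eq:f} that involves $z$ has Hessian $\psi(z)\Pi$, where $\Pi$ is a fixed rank-one orthogonal projector. We claim that
\begin{equation}\label{eq:ridge}
0\le\psi\le C\lambda_i,\qquad |\psi(z)-\psi(\tilde z)|\le C\lambda_i\frac{\|z-\tilde z\|}{2^iR/N},
\end{equation}
with an absolute constant $C$ that does not depend on $c_0$. Here $i$ is the level of the link, and $i=0$ for the launch and the final wall.

For a link, $\psi=F_j'(\xi_j)$ and $\|w_j\|\le\sqrt3/v_j$, so \eqref{eq:ridge} follows from the definition of a wall. For the launch, $\psi=\gamma_{k_0}^{-1}\zeta'(-z_0/v_0)$, and $\gamma_{k_0}^{-1}\le2\lambda_0$. For the final wall, $\psi=\frac L{2N^2}\zeta'(4(z_M-\bar z)/\Delta)$, and $L/N\le4\lambda_0$ because $S\le\gamma_{k_1}\le4N/L$. This proves the claim.

By \eqref{eq:concave} and \eqref{eq:S}, the bounds \eqref{eq:ridge} imply $\psi\le Cc_0L$ and $|\psi(z)-\psi(\tilde z)|\le Cc_0\,\omega(\|z-\tilde z\|)$. Taking the terms alternately along the chain splits them into two groups, and within each group the terms involve disjoint coordinates. So the Hessian in $z$ has norm at most $2Cc_0L$ and modulus at most $2Cc_0\omega$. The Hessian in $y$ is the constant $1/(2NS)\le L$. It remains to choose $c_0\le1/(2C)$.
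\end{proof}

Both lower bounds now follow by estimating $S$. Below, $C$ denotes absolute constants.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $J=\lceil2\log_2N\rceil$. The second bound of Lemma~\ref{lem:cradle} is then at least $LR^2/128$, which exceeds the first. Hence
\begin{equation}\label{eq:master}
\min_{1\le k\le N+1}f(q_k)-f^*\ge\frac{R^2}{64NS}.
\end{equation}
From $\lambda_i\ge\lambda_0$ and $\Gamma_i\le\log(2+N)$ we get $S\le C\log^2N/\min\{L,\omega(R/N)\}$. This is the first claim.

For the second, put $\mu=H(R/N)^\nu$ and $\Gamma=\log(2+\min\{K,\mu N/L\})$. Then $c_0/\lambda_i\le2^{-i\nu}/\mu+1/L$ and $\Gamma_i\le\Gamma+i$. Therefore
\[
S\le\frac{C\Gamma}\mu\sum_{i\ge0}(1+i)2^{-i\nu}+\frac{C\log^2N}L\le\frac{C\Gamma}{\nu^2\mu},
\]
where the last step uses the hypothesis $\mu\log^2N\le L$. Substituting in \eqref{eq:master} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
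Put $\lambda_*=c_0\min\{L,\omega(R)\}$ and $\varphi(x)=\log(2+x)/x$, a decreasing function. For every schedule,
\[
\frac{\Gamma_i}{\lambda_i}\le\frac NL\,\varphi(\lambda_iN/L).
\]
If $2^i\le N$, then \eqref{eq:concave} gives $\lambda_iN\ge2^i\lambda_*$, and the sequence $\varphi(2^i\lambda_*/L)$ is summable. For each fixed $i$ we have $\lambda_iN\to\infty$, because $\omega$ is not Lipschitz. By dominated convergence,
\begin{equation}\label{eq:small}
\sum_{i:\,2^i\le N}\frac{\Gamma_i}{\lambda_i}=o(N),
\end{equation}
uniformly over schedules. If $2^i>N$, then $\lambda_i\ge\lambda_*$.

(i) With $J=\lceil2\log_2N\rceil$, the levels with $2^i>N$ add $O(\log^2N)$ to \eqref{eq:small}. So $S=o(N)$ uniformly over schedules, and \eqref{eq:master} gives the claim.

(ii) For \texttt{HB}$r$ we have $\Gamma_i\le\log4$. Induction on
\[
(k+r-1)\gamma_k=(k-1)\gamma_{k-1}+h^2\Big(k+\frac{r-2}2\Big)
\]
gives $\gamma_k\ge h^2k/(r+1)$. Take $J=\lfloor c'N\rfloor$, where $c'=h^2\lambda_*/(2(r+1)C_0\log4)$. By \eqref{eq:small},
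\[
S\le o(N)+\frac{h^2N}{2(r+1)}\le\gamma_N
\]
for large $N$. Thus $k_1\le N$, and Lemma~\ref{lem:cradle} gives $f(q_{N+1})-f^*\ge4^JLR^2/(128N^4)$. This exceeds $e^{c'N}$ for large $N$.
\end{proof}

\subsection{Verification of tightness with a Lyapunov function}\label{sec:upper}

We modify the Lyapunov function of~\cite{orvieto} in two ways. We write its potential part in a form whose error is that of the trapezoidal rule, as in~\cite{orvieto26}. We also add a kinetic term, so that friction can absorb this error.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $f_k=f(q_k)-f^*$, $\nabla_k=\nabla f(q_k)$, $d_k=q_k-q_{k-1}$ and $s_k=k+3/2$. The method reads
\begin{equation}\label{eq:hb5}
(k+4)d_{k+1}=(k-1)d_k-h^2s_k\nabla_k .
\end{equation}
Define
\[
T_k=(k+3)(k-1),\qquad U_k=2f_k-\langle\nabla_k,d_k\rangle,\qquad g_k=(k-1)d_k+4(q_k-q^*),
\]
\[
V_k=2h^2T_kU_k+\|g_k\|^2+(k-1)^2\|d_k\|^2 .
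\]
Integration by parts gives $U_{k+1}=2f_k+\langle\nabla_k,d_{k+1}\rangle+e_k$, where
\[
e_k=\int_0^1(1-2s)\langle d_{k+1},\nabla^2f(q_k+sd_{k+1})d_{k+1}\rangle\,ds .
\]
Pairing $s$ with $1-s$ shows that $|e_k|\le\frac14\omega(\|d_{k+1}\|)\|d_{k+1}\|^2$. With $\Sigma_k=(k+4)d_{k+1}+(k-1)d_k$, equation~\eqref{eq:hb5} yields
\begin{align*}
T_{k+1}U_{k+1}-T_kU_k&=s_k\big(4f_k+\langle\nabla_k,\Sigma_k\rangle+\tfrac32h^2\|\nabla_k\|^2\big)+k(k+4)e_k,\\
\|g_{k+1}\|^2-\|g_k\|^2&=-h^2s_k\langle\nabla_k,\Sigma_k+8(q_k-q^*)\rangle,\\
k^2\|d_{k+1}\|^2-(k-1)^2\|d_k\|^2&=-h^2s_k\langle\nabla_k,\Sigma_k\rangle-8(k+2)\|d_{k+1}\|^2 .
\end{align*}
The terms with $\Sigma_k$ cancel in $V_{k+1}-V_k$. Smooth convexity gives $\langle\nabla_k,q_k-q^*\rangle\ge f_k+\|\nabla_k\|^2/(2L)$, and $h^2L\le1/10$. Hence
\begin{equation}\label{eq:descent}
V_{k+1}-V_k\le-(k+2)\big(8-h^2k\,\omega(\|d_{k+1}\|)\big)\|d_{k+1}\|^2 .
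\end{equation}

Next, $\|\nabla_k\|^2\le2Lf_k$ implies $U_k\ge f_k-\frac L2\|d_k\|^2$. For $k\ge2$ we have $T_k\le5(k-1)^2$, so
\begin{equation}\label{eq:positive}
V_k\ge2h^2T_kf_k+\tfrac12(k-1)^2\|d_k\|^2 .
\end{equation}

We show by induction that $V_k\le16R^2$ for $1\le k\le N+1$. This is clear for $k=1$. Suppose it holds for some $k\le N$. Then
\[
(k-1)\|d_k\|\le6R,\qquad h^2s_k\|\nabla_k\|\le2R .
\]
For $k\ge2$ these bounds follow from \eqref{eq:positive} and $s_k^2\le\frac52T_k$. For $k=1$ they follow from $\|\nabla_1\|\le LR$. By \eqref{eq:hb5}, $\|d_{k+1}\|\le8R/k$. Now \eqref{eq:concave} gives
\[
h^2k\,\omega(\|d_{k+1}\|)\le8h^2N\omega(R/N)\le1,
\]
so $V_{k+1}\le V_k$ by \eqref{eq:descent}. Finally, \eqref{eq:positive} at $k=N+1$ gives $f_{N+1}\le8R^2/(h^2N^2)$, which is the claim.
\end{proof}

\section{Conclusion}

For predetermined schedules with bounded steps and momenta in $[0,1]$, the accelerated rate of Heavy-ball on convex quadratics extends to Lipschitz Hessians and to no rougher modulus. Under a $\nu$-H\"older Hessian the optimal exponent is $1+\nu$. The energy error of the St\"ormer--Verlet method is thus a real obstruction, since a convex function can make it accumulate. Our hard instances depend on the schedule, and their dimension may grow with the horizon. We leave open the rates in fixed dimension, the exponent when long steps are allowed, and whether the logarithm is needed for very uneven steps.

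\begin{thebibliography}{99}
\bibitem{silver} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. \emph{Mathematical Programming}, 2025.
\bibitem{boruvka} O.~Bor\r{u}vka. \emph{Linear Differential Transformations of the Second Order}. English Universities Press, 1971.
\bibitem{fb} N.~Flammarion and F.~Bach. From averaging to acceleration, there is only a step-size. \emph{COLT}, 2015.
\bibitem{gtd} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. \emph{Mathematical Programming}, 2025. arXiv:2307.11291.
\bibitem{hlw} E.~Hairer, C.~Lubich and G.~Wanner. Geometric numerical integration illustrated by the St\"ormer--Verlet method. \emph{Acta Numerica}, 12:399--450, 2003.
\bibitem{hz} C.~He and S.~Zhang. Heavy-ball method under randomized schedules. arXiv:2609.09743, 2026.
\bibitem{jung} Jung et al. Stronger lower bounds for (non-)anytime acceleration of gradient descent. Preprint, 2026.
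\bibitem{mz} J.~Ma and J.~Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{orvieto} A.~Orvieto. An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics. arXiv:2301.05799, 2023.
\bibitem{orvieto26} A.~Orvieto. Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.
\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.
\end{thebibliography}

\end{document}
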